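\documentclass[letterpaper]{article}
\usepackage[margin=1.25in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{definition}
\newtheorem{definition}{Definition}
\theoremstyle{plain}
\newtheorem*{prob}{Problem}
\newtheorem{fact}{Fact}
\newtheorem{obs}{Observation}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\tsp}{\mathrm{tsp}}
\newcommand{\OPT}{\mathrm{OPT}}

\begin{document}

\title{DMVP with Bounded Recurrence:\\ The Approximation Threshold on General Graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the single-agent Dynamic Map Visitation Problem (DMVP) in the class $\mathcal{B}$ of time-varying graphs, where each edge is available at least once in any $\Delta$ consecutive steps. Aaron, Krizanc and Meyerson gave a tight $\Delta$-approximation for trees and a $2\Delta$-approximation for general graphs. We determine how far the factor 2 can be lowered. Assuming $\mathrm{P}\neq\mathrm{NP}$, the polynomial-time approximation threshold for fixed $\Delta$ lies between $\alpha\Delta-O(\Delta^{1-\kappa})$ and $\alpha\Delta$. Here $\kappa>0$ is an absolute constant, and $\alpha$ is the (still unknown) approximation threshold of the traveling salesman problem on static unweighted graphs. The same holds for each maximum degree $d\geq 3$, with $\alpha$ replaced by its degree-$d$ analogue. Under the same assumption, the ratio $\Delta$ is unattainable at maximum degree 3 for every $\Delta\geq 2$. Our main construction also shows that, for large fixed $\Delta$, it is NP-hard to distinguish maps that can be covered completely by a given deadline from maps of which only an $O(\Delta^{-\kappa})$ fraction can be covered by then.
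\end{abstract}

\section{Introduction}

A robot that inspects a building, a warehouse or a transit network faces two obstacles. It must choose a short route through all waypoints, and the passages on that route may be closed when it reaches them. The first obstacle is the subject of the traveling salesman problem (TSP). The second is naturally described by \emph{time-varying graphs} (TVGs) \cite{CFQS}. The \emph{Dynamic Map Visitation Problem} (DMVP) of Aaron, Krizanc and Meyerson \cite{AKM} combines the two: given the timetable of all edges, visit every vertex as early as possible.

How well DMVP can be approximated depends on the dynamics. If edges are only promised to reappear eventually (the class $\mathcal{R}$), no approximation is possible, even on stars. If they reappear within $\Delta$ steps (the class $\mathcal{B}$), an agent can follow any static route and lose a factor of at most $\Delta$ to waiting. On trees an optimal static route is easy to find, and the resulting ratio $\Delta$ is best possible. On general graphs, a spanning tree traversal gives $2\Delta$ \cite[Theorems 1, 3, 4, 11, 12]{AKM}.

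The problem has since been studied widely under the name \emph{temporal exploration} \cite{MS}. When every snapshot is connected but recurrence is unbounded, it is NP-hard to approximate within $O(n^{1-\varepsilon})$ \cite{EHK}. Exact algorithms are known for visiting a prescribed number of vertices \cite{ES} and for underlying graphs with few branchings \cite{Chain}. For bounded recurrence, Adamson \cite{Adamson} gives nearly matching bounds on the worst-case duration of an exploration; these do not bound the ratio to the optimum from below. To our knowledge, the only inapproximability results for $\mathcal{B}$ are the factor $\Delta$ of \cite{AKM} and the small constant inherited from static TSP.

In this paper we show that, for large $\Delta$, the losses from the two obstacles multiply. This is not automatic. An optimal journey that is nearly $\Delta$ times faster than ours must ride long sequences of well-timed edges. Foremost journeys can be computed in polynomial time \cite{BFJ}, so an algorithm can also reach any one of these rides in time. It could hope to cover much of the map at full speed and return slowly for the remainder. To rule this out, we hide the useful rides among many others, so that it is NP-hard to find a journey that serves even a small fraction of the map at full speed.

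\subsection{Definitions and TVG Concepts}

We use the discrete model of \cite{AKM}, with terminology from \cite{CFQS}.

\begin{definition}
A \emph{TVG} $\mathcal{G}$ consists of an undirected \emph{underlying graph} $G=(V,E)$, with $|V|=n$, and a specification of the edges that are \emph{available} at each time $t\in\mathbb{N}$. An agent at $u$ at time $t$ either waits, or makes a \emph{move} along an edge $uv$ available at time $t$ and is at $v$ at time $t+1$. The resulting trajectory is a \emph{journey}, and it \emph{covers} the vertices it visits.
\end{definition}

\begin{definition}
$\mathcal{B}(\Delta)$ is the class of TVGs for which $G$ is connected and each edge is available at least once in any $\Delta$ consecutive time steps.
\end{definition}

\begin{prob}
Given $\mathcal{G}$ and a vertex $s$, \emph{DMVP} asks for a journey that starts at $s$ at time $0$, covers $V$, and has minimum duration. We write $\OPT$ for this duration.
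\end{prob}

In $\mathcal{B}(\Delta)$ we have $\OPT\leq 2\Delta n$. The input therefore lists an initial segment of the timetable, of length at least $2\Delta n$. Throughout, there is one agent, and $\Delta$ is a constant on which the exponent of a polynomial running time may depend. Approximation algorithms are deterministic and output a solution.

\begin{definition}
A \emph{tour} of a connected graph $H$ is a closed walk through all its vertices. \emph{Graph TSP} asks for a tour with the minimum number $\tsp(H)$ of edges. For $d\in\{3,4,\dots,\infty\}$, let $\alpha_d$ be the infimum of the ratios achievable in polynomial time for graph TSP on graphs of maximum degree at most $d$. Let $\beta_d(\Delta)$ be the corresponding infimum for DMVP in $\mathcal{B}(\Delta)$ on underlying graphs of maximum degree at most $d$.
\end{definition}

\subsection{Main Results}

Table~\ref{tab} compares our bounds with those of \cite{AKM}. Our main result (Theorem~\ref{main}) is that, if $\mathrm{P}\neq\mathrm{NP}$, then
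\[
\beta_d(\Delta)\;\geq\;\alpha_d\Delta-O(\Delta^{1-\kappa})
\]
for every $d$, where $\kappa>0$ and the implied constant are absolute. Known results on static TSP give $\beta_d(\Delta)\leq\alpha_d\Delta$ (Theorem~\ref{upper}), so $\beta_d(\Delta)/\Delta$ tends to $\alpha_d$. The value of $\alpha_d$ is open, and our proof does not need it: we turn any algorithm for DMVP into one for graph TSP. For small $\Delta$ the error term dominates. There we show, again if $\mathrm{P}\neq\mathrm{NP}$, that $\beta_d(\Delta)\geq\Delta+1-1/\alpha_d>\Delta$ for every $\Delta\geq2$ (Theorem~\ref{small}).

We also consider how much of a map can be covered by a deadline at which all of it could be. A $1/(2\Delta)$ fraction is easy (Theorem~\ref{easy}). For large fixed $\Delta$, guaranteeing more than an $O(\Delta^{-\kappa})$ fraction is NP-hard, even at maximum degree 3 (Theorem~\ref{partial}).

\begin{table}[h]
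\caption{Approximation thresholds in $\mathcal{B}(\Delta)$ for fixed $\Delta\geq2$. Lower bounds assume $\mathrm{P}\neq\mathrm{NP}$.\label{tab}}
\begin{center}
\begin{tabular}{|c|c|c|c|}
\hline
underlying graphs & lower bound & upper bound & source\\\hline
trees & $\Delta$ & $\Delta$ & \cite{AKM}\\\hline
general & $\Delta$ & $2\Delta$ & \cite{AKM}\\\hline
max.\ degree $d$, $3\leq d\leq\infty$ & $\max\{\Delta+1-1/\alpha_d,\ \alpha_d\Delta-O(\Delta^{1-\kappa})\}$ & $\alpha_d\Delta$ & here\\\hline
\end{tabular}
\end{center}
\end{table}

The main construction draws on earlier ideas. Its basic set system is a variant of that of Lund and Yannakakis \cite{LY}, made small with the small-bias spaces of Naor and Naor \cite{NN}. Composing such a system with itself, so that coverage dies out like a critical branching process, comes from work on group Steiner trees \cite{HKKSW,HK}. That work also underlies the hardness of submodular orienteering in directed graphs \cite{CP}. What we add is a realization in an undirected TVG where the agent may wait anywhere, every edge recurs within constant time, and every vertex must be covered with almost no wasted time.

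We give preliminaries in Section~\ref{prelim}, lower bounds in Section~\ref{lower}, upper bounds in Section~\ref{upperSec}, and open problems in Section~\ref{open}.

\section{Preliminaries}
\label{prelim}

We rely on three known facts.

\begin{fact}[\cite{SV,MoS,KS}]
\label{tspfact}
$\alpha_\infty\leq 7/5$ and $\alpha_3\leq 4/3$. If $\mathrm{P}\neq\mathrm{NP}$, then $\alpha_d\geq\alpha_3\geq 685/684$ for all $d\geq3$.
\end{fact}

\begin{fact}[\cite{TVZ}]
\label{pathfact}
Fix $\varepsilon>0$. Given a connected graph $G$ and vertices $s,t$, a shortest $s$--$t$ walk through all vertices can be $(c+\varepsilon)$-approximated in polynomial time, using a $c$-approximation for graph TSP that is called only on subgraphs of $G$.
\end{fact}

A \emph{Label Cover} instance is a bipartite graph $(X,Y,F)$ without isolated vertices, two alphabets $\Sigma_X,\Sigma_Y$, and a map $\pi_e:\Sigma_X\to\Sigma_Y$ for each $e\in F$. A labeling satisfies $e=xy$ if $\pi_e$ maps the label of $x$ to that of $y$. The \emph{value} is the largest fraction of edges satisfied by one labeling. The next fact follows from the PCP theorem \cite{ALMSS} and parallel repetition \cite{Raz}, applied to the bounded-occurrence formulas of \cite{Feige}.

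\begin{fact}
\label{lcfact}
There is an absolute integer $a\geq1$ with the following property. For every fixed $\delta\in(0,1/2]$, every language in NP reduces in polynomial time to Label Cover instances whose degrees and alphabet sizes are at most $\delta^{-a}$. Yes-instances are mapped to value $1$, and no-instances to value at most $\delta$.
\end{fact}

Call a connected graph $H$ \emph{rooted} if it has a distinguished vertex of degree one, its \emph{root}. Note that $|V(H)|\leq\tsp(H)\leq2|V(H)|$.

\begin{obs}
\label{rooted}
Let $c\geq1$ and $n_0$ be constants. If graph TSP has a polynomial-time $c$-approximation on rooted graphs with maximum degree at most $d$ and at least $n_0$ vertices, then $\alpha_d\leq c$.
\end{obs}
\begin{proof}
Fix $n_1\geq\max\{n_0,2\}$, and solve graphs with fewer than $n_1$ vertices exactly. In a larger graph, subdivide one edge and attach a root to the new vertex. Some optimal tour uses each edge at most twice, so the optimum grows by at most 4. Contracting the two new vertices into an end of the subdivided edge turns a tour of the new graph into a tour of the old one that is no longer. The ratio is at most $c(1+4/n_1)$, and $n_1$ is arbitrary.
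\end{proof}

Our underlying graphs will contain several disjoint copies of a rooted graph $H$, each meeting the rest of the graph only in its root. The start vertex will never be a non-root vertex of a copy. Let $J$ be a journey that covers all vertices. The moves of $J$ within one copy form a walk from the root through all of $H$. Let $\ell(J)$ be the length of the shortest tour of $H$ that is a prefix of one of these walks. This tour can be read off $J$ in polynomial time.

\begin{obs}
\label{extract}
In every copy of $H$ but at most one, $J$ makes at least $\ell(J)$ moves.
\end{obs}
\begin{proof}
The walk within a copy is closed, and hence a tour, unless $J$ ends in that copy.
\end{proof}

\section{Lower Bounds}
\label{lower}

In both constructions, every edge is available at all multiples of $\Delta$, so the TVG lies in $\mathcal{B}(\Delta)$. We call a move at such a time \emph{slow}. A time interval containing $k$ slow moves has length at least $(k-1)\Delta$. We begin with a bound for every $\Delta$, which uses the ``carrying'' arm of \cite[Theorem 3]{AKM}.

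\begin{theorem}
\label{small}
If $\mathrm{P}\neq\mathrm{NP}$, then $\beta_d(\Delta)\geq\Delta+1-1/\alpha_d$ for all $d\geq3$ and $\Delta\geq2$.
\end{theorem}
\begin{proof}
Fix a rational $\gamma$ with $1<\gamma<\alpha_d$, and let $x=\gamma\Delta-1>1$. Let $H$ be rooted and let $\ell=\tsp(H)$. (The reduction tries all values of $\ell$ from $|V(H)|$ to $2|V(H)|$, and keeps the shortest tour found.) Asymptotic notation in this proof refers to $\ell\to\infty$.

Let $m=\lceil x\ell^2\rceil$. Take a path $p_0p_1\dots p_{m+\ell}$ with $s=p_0$, and root a copy of $H$ at $p_0$ and at each of $p_{m+1},\dots,p_{m+\ell}$. Apart from the multiples of $\Delta$, edges are available as follows:
\begin{itemize}
\item the copy at $p_0$, at times $0,\dots,\ell-1$;
\item the edge $p_jp_{j+1}$, for $0\leq j<m$, at time $\ell+j$;
\item all edges beyond $p_m$, at times $\ell+m,\dots,D-1$, where $D=\ell+m+\ell(\ell+1)$.
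\end{itemize}
Then $\OPT\leq D=(\gamma\Delta+o(1))\ell^2$. Let $J$ be a covering journey of duration $t$ with $\ell(J)\geq\gamma\ell$. Let $\tau$ be the last time at which $J$ is at $p_0$ before its first arrival at $p_m$. There are two cases.

Case 1: $\tau>\ell$. If $\ell+j\geq\tau$, then at time $\ell+j$ the agent has not yet advanced to $p_j$ since time $\tau$. So all its moves from time $\tau$ until it reaches $p_m$ are slow. It arrives after time $(m-1)\Delta$, which exceeds $D$ for large $\ell$ because $x\Delta\geq 2x>x+1$. All its moves beyond $p_m$ are then slow too. By Observation~\ref{extract},
\[
t\geq\Delta\big(m+(\ell-1)\gamma\ell-1\big)=\big(\Delta(x+\gamma)-o(1)\big)\ell^2.
\]

Case 2: $\tau\leq\ell$. Since $\ell(J)>\ell$, the copy at $p_0$ is not covered by time $\tau$. So $J$ later travels from $p_m$ back to $p_0$, and we take this trip to start at the last preceding visit to $p_m$. On the trip, the edges are first crossed in order of decreasing index, while their extra times $\ell+j$ increase with the index. Hence at least $m-1$ of these crossings are slow. Outside the trip, $J$ makes at least $m$ moves to reach $p_m$, and at least $(\ell-1)\ell$ moves in the far copies. Therefore
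\[
t\geq(m-2)\Delta+m+(\ell-1)\ell=\big((\Delta+1)x+1-o(1)\big)\ell^2.
\]

Both leading coefficients equal $\gamma\Delta(\Delta+1-1/\gamma)$. So an algorithm with ratio below $\Delta+1-1/\gamma$ must return a journey with $\ell(J)<\gamma\ell$ once $\ell$ is large. Observation~\ref{rooted} would then give $\alpha_d\leq\gamma$, a contradiction. Let $\gamma$ tend to $\alpha_d$.
\end{proof}

The agent of Case 2 takes the fast ride and comes back later. To deter it, we made the path about $\Delta$ times longer than all the tours together, and this diluted the factor $\alpha_d$ to an additive constant. The main construction deters it by offering many rides instead. From now on, fix
\[
\kappa=\frac{1}{18a+6},\qquad h=\big\lfloor(\Delta/16)^{\kappa}\big\rfloor,\qquad \eta=h^{-2},\qquad A=h^{6a},\qquad g=Ah^2,
\]
and assume that $\Delta$ is large enough that $h\geq10$. Then $\Delta\geq16A^3h^6$. We apply Fact~\ref{lcfact} with $\delta=\eta^3$, so that degrees and alphabet sizes are at most $A$. All constants implied by $O(\cdot)$ below are absolute.

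The first lemma describes the choices that the agent will face. The lines of one slot will run at the same time. Making them disjoint is what will keep the agent from changing lines at a shared stop.

\begin{lemma}[Timetable lemma]
\label{timetable}
From such a Label Cover instance one can construct in polynomial time a set $U$ of size $M$ and a list of $Q\leq M$ \emph{slots}. Each slot has between $1$ and $A$ \emph{lines}, which are subsets of $U$, and the following hold.
\begin{enumerate}
\item[(a)] The lines of a slot $\sigma$ are pairwise disjoint and have a common size $B_\sigma$, where $1\leq B_\sigma\leq4A^2h^4$ and $\sum_\sigma B_\sigma=M$. Each element lies on between $1$ and $2A$ lines.
\item[(b)] If the value is $1$, one can choose a line from each slot so that the chosen lines partition $U$.
\item[(c)] Suppose the value is at most $\eta^3$. Select a multiset of lines, at most $j$ from each slot, and let $j_u$ be the number of selected lines containing $u$. Then for every $\xi\in[0,1]$, with $0^0=1$,
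\[
\frac1M\sum_{u\in U}j_u\leq j\qquad\text{and}\qquad\frac1M\sum_{u\in U}\xi^{j_u}\geq\Big(\frac{1+\xi}{2}\Big)^{2j}-4\eta j.
\]
\end{enumerate}
\end{lemma}
\begin{proof}
We first choose a multiset $Z$ of $8Ah^4$ vectors in $\{0,1\}^{\Sigma_Y}$, closed under complementation, such that
\begin{equation}
\label{bias}
\Big|\frac{1}{|Z|}\sum_{z\in Z}(-1)^{\sum_{b\in I}z_b}\Big|\leq\eta\qquad\text{for all nonempty }I\subseteq\Sigma_Y.
\end{equation}
By Hoeffding's inequality, $4A/\eta^2$ random vectors violate this bound with probability at most $2^A\cdot2e^{-2A}<1$. Adding their complements leaves each average unchanged or makes it zero. So $Z$ exists, and since its size is constant it can be found by exhaustive search. Repeated vectors are treated as distinct members of $Z$.

Identify each alphabet with a subset of $\mathbb{Z}_A$. For $x\in X$, $y\in Y$ and a label $b$ from the appropriate alphabet, let
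\[
S(x,b)=\{(e,z):x\in e,\ z_{\pi_e(b)}=1\},\qquad S(y,b)=\{(e,z):y\in e,\ z_b=0\}.
\]
Let $U=F\times Z\times\mathbb{Z}_A$, and call the last coordinate the \emph{sheet}. There is a slot $(v,c)$ for each $v\in X\cup Y$ and $c\in\mathbb{Z}_A$. Its lines are the sets $S(v,b)\times\{c+b\}$, one for each label $b$ of $v$.

(a) The lines of a slot lie in different sheets. As $Z$ is closed under complementation, each has size $\deg(v)|Z|/2$. These sizes sum over all slots to $A|F||Z|=M$. An element $(xy,z,k)$ lies on at most one line for each label of $x$ or $y$. It lies on a line of $y$ if $z$ has a zero coordinate, and on a line of $x$ otherwise.

(b) Given a satisfying labeling $(b_v)$, choose in slot $(v,c)$ the line with label $b_v$. Each sheet then receives each $S(v,b_v)$ once. For $e=xy$ we have $\pi_e(b_x)=b_y$, so each $(e,z)$ lies in exactly one of $S(x,b_x)$ and $S(y,b_y)$.

(c) The first inequality follows from $\sum_\sigma B_\sigma=M$. The second is trivial for $j=0$, so let $j\geq1$. Let $\Lambda(v,k)$ be the multiset of labels of the selected lines of $v$ that lie in sheet $k$. Then $\sum_k|\Lambda(v,k)|\leq jA$. Call a pair $(e,k)$ with $e=xy$ a \emph{block}, and let $L(e,k)=|\Lambda(x,k)|+|\Lambda(y,k)|$. The average of $L$ over all blocks is at most $2j$.

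Call the block \emph{matched} if $\pi_e(b)\in\Lambda(y,k)$ for some $b\in\Lambda(x,k)$. Fix $k$, and label each $v$ with a uniformly random member of $\Lambda(v,k)$, or arbitrarily if there is none. If $(e,k)$ is matched and $L(e,k)\leq1/\eta$, then $e$ is satisfied with probability at least $\eta^2$. Such blocks therefore make up at most an $\eta$ fraction of each sheet. By Markov's inequality, $L>1/\eta$ on at most a $2\eta j$ fraction of the blocks. So at most a $3\eta j$ fraction of the blocks are matched.

Consider an unmatched block $(e,k)$. For $b\in\Sigma_Y$, let $m_b$ count the members of $\Lambda(x,k)$ that $\pi_e$ maps to $b$, together with the occurrences of $b$ in $\Lambda(y,k)$. Only one of the two lists contributes to each $m_b$, and $\sum_bm_b=L(e,k)$. Hence, for $u=(e,z,k)$ and suitable signs that do not depend on $z$,
\[
\xi^{j_u}=\prod_{b\in\Sigma_Y}\Big(\frac{1+\xi^{m_b}}{2}\pm\frac{1-\xi^{m_b}}{2}(-1)^{z_b}\Big).
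\]
When the product is expanded, the absolute values of the coefficients sum to $1$. By \eqref{bias} and convexity, its average over $z\in Z$ is at least
\[
\prod_b\frac{1+\xi^{m_b}}{2}-\eta\;\geq\;\Big(\frac{1+\xi}{2}\Big)^{L(e,k)}-\eta.
\]
In a matched block the average is at least $0$, so the same bound fails by at most $1$. Averaging over all blocks and applying Jensen's inequality gives $((1+\xi)/2)^{2j}-\eta-3\eta j$, which proves (c).
\end{proof}

We now build a TVG from this timetable, a rooted graph $H$, and an integer $\ell$ with $2g\leq\ell\leq2|V(H)|$. Let
\[
R=6AMg^{h+1},\qquad T_0=R(\ell+4),\qquad w_i=T_i/g,\qquad T_{i+1}=MT_i+2(M+Q)w_i.
\]
By induction, $g^{h+1-i}$ divides $T_i$ for $i\leq h$, so all these numbers are integers.

The underlying graph is a \emph{gadget} of level $h$, defined recursively. Each gadget has a \emph{junction}, which is a path with one separate vertex for each object attached to it.
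\begin{itemize}
\item A gadget of level $0$, called a \emph{depot}, consists of its junction and $R$ copies of $H$, each rooted at a vertex of the junction.
\item A gadget of level $i+1$ consists of its junction, a \emph{child} gadget of level $i$ for each $u\in U$, and \emph{connectors}, which are paths with $w_i$ edges. Each line, listed in a fixed order as $u_1,\dots,u_B$, has $B+1$ connectors of its own. In order, they join the gadget's junction to the junction of $u_1$, that to the junction of $u_2$, and so on. The last joins the junction of $u_B$ back to the gadget's junction.
\end{itemize}
The junctions and connectors form a connected subgraph, the \emph{skeleton}. Its vertices have degree at most 3 in $G$, so $G$ has maximum degree at most $d$ if $H$ does. There are $N=RM^h$ copies of $H$.

A gadget of level $i$ performs \emph{runs}, each lasting $T_i$ steps.
\begin{itemize}
\item During a run of a depot, all edges of its copies of $H$ are available.
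\item A run of a gadget of level $i+1$ goes through the slots in order. Slot $\sigma$ is the sequence
\[
\mathit{transfer}(1),\ \mathit{stop}(1),\ \mathit{transfer}(2),\ \dots,\ \mathit{stop}(B_\sigma),\ \mathit{transfer}(B_\sigma+1).
\]
During $\mathit{transfer}(k)$, which lasts $2w_i$ steps, the $k$th connector of every line of $\sigma$ is available. During $\mathit{stop}(k)$, which lasts $T_i$ steps, the $k$th child of every line of $\sigma$ performs a run.
\end{itemize}
By Lemma~\ref{timetable}(a), these durations add up to $T_{i+1}$. The top gadget performs a single run, starting at time $0$, and $s$ lies on its junction. This run is followed by $\mathit{finish}$, which lasts $18T_h/h$ steps and in which all edges are available. Junction edges are always available, and every edge is available at multiples of $\Delta$. There are no other availabilities. Different runs of one gadget occupy disjoint sets of steps, and for fixed $\Delta$ the construction has polynomial size.

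Let $D=(1+18/h)T_h$ be the time at which $\mathit{finish}$ ends. Since $MT_i\leq T_{i+1}\leq(1+4/g)MT_i$, $g\geq h^2$ and $\ell\geq2g$, we have
\begin{equation}
\label{duration}
N\ell\leq T_h\leq D\leq\big(1+O(1/h)\big)N\ell.
\end{equation}

\begin{lemma}
\label{complete}
The skeleton has at most $9T_h/h$ edges. If the Label Cover instance has value $1$ and $\tsp(H)\leq\ell$, then $\OPT\leq D$.
\end{lemma}
\begin{proof}
A gadget of level $i+1$ has at most $4AM$ connectors, since each element lies on at most $2A$ lines. There are $M^{h-i-1}$ such gadgets, so their connectors have at most $4AM^{h-i}T_i/g\leq4T_h/h^2$ edges in total. Over all levels this is at most $4T_h/h$. The junctions have two vertices per connector and one per copy of $H$. As each connector has at least two edges, the junctions have at most $4T_h/h+N\leq5T_h/h$ edges. This proves the first claim.

The junction of a depot has at most $R+4A$ vertices, and any other junction has at most $2AM+4A$. Both numbers are at most $2R$, and $2R\leq w_0\leq w_i$ because $\ell\geq2g$.

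We claim that an agent on the junction of a gadget at the start of a run can cover all copies of $H$ in that gadget, and be on the junction at the end of the run. In a depot, it walks to one end of the junction and then to the other, touring each copy on the way. This takes at most $4R+R\ell=T_0$ steps. At level $i+1$, it follows in each slot the line given by Lemma~\ref{timetable}(b). In each transfer it needs at most $w_i$ steps along a junction and $w_i$ steps along the connector. In each stop it applies the claim to the child. The chosen lines cover $U$, so the claim follows.

After the run of the top gadget, the agent traverses a spanning tree of the skeleton during $\mathit{finish}$.
\end{proof}

A journey \emph{attends} a run if it is at a vertex of that gadget at some time from the start to the end of the run, inclusive. Every run of a child is part of a unique run of its parent, and attending the former implies attending the latter.

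\begin{lemma}[One line lemma]
\label{oneline}
Fix a journey, a run of a gadget $\Gamma$ of level $i+1$, and a slot $\sigma$ of that run. The children whose runs in this slot are attended all lie on one line of $\sigma$.
\end{lemma}
\begin{proof}
All stops of the slot lie in its \emph{core}, the period between its first and last transfers. The number of steps in the core is at most
\[
B_\sigma(T_i+2w_i)\leq 2gB_\sigma w_i\leq8A^3h^6w_i\leq\Delta w_i/2.
\]
So the core contains at most $w_i/2+1<w_i$ multiples of $\Delta$.

Call a connector of $\Gamma$ \emph{live} if it belongs to a line of $\sigma$ and is neither the first nor the last connector of that line. During the core, all other connectors of $\Gamma$ are available only at multiples of $\Delta$. None of them can be traversed from end to end within the core.

A child is joined to the rest of $G$ only by connectors of $\Gamma$. Live connectors join children on a common line of $\sigma$, and these lines are disjoint. Hence every walk between children on different lines of $\sigma$ traverses a connector that is not live, and the journey cannot make such a walk within the core.
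\end{proof}

Call a depot \emph{served} if the journey attends at least one of its runs.

\begin{lemma}
\label{sound}
If the Label Cover instance has value at most $\eta^3$, then every journey serves at most an $8/h$ fraction of the depots.
\end{lemma}
\begin{proof}
Let $q_0=1$ and $q_{i+1}=q_i-q_i^2/4$, so that $1-q_{i+1}=(1-q_i/2)^2$. We show by induction on $i$ that if the journey attends at most $j$ runs of a gadget of level $i$, then the fraction of unserved depots in that gadget is at least
\[
(1-q_i)^j-4i\eta j.
\]
For $i=0$ this is $1$ when $j=0$ and $0$ otherwise, as required.

Consider a gadget of level $i+1$. For each of its attended runs and each slot, select the line given by Lemma~\ref{oneline}, if some run of a child in that slot is attended. This selects at most $j$ lines from each slot, and the journey attends at most $j_u$ runs of child $u$. All children contain the same number of depots. By the induction hypothesis and Lemma~\ref{timetable}(c) with $\xi=1-q_i$, the unserved fraction is at least
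\[
\frac1M\sum_{u\in U}\big((1-q_i)^{j_u}-4i\eta j_u\big)\;\geq\;(1-q_i/2)^{2j}-4\eta j-4i\eta j\;=\;(1-q_{i+1})^j-4(i+1)\eta j.
\]
This completes the induction. Since $1/q_{i+1}\geq1/q_i+1/4$, we have $q_h\leq4/h$. The top gadget has only one run, so the served fraction is at most $q_h+4h\eta\leq8/h$.
\end{proof}

A move within a copy of $H$ in an unserved depot must be slow or take place during $\mathit{finish}$. Our first consequence of this concerns partial coverage.

\begin{theorem}
\label{partial}
For every sufficiently large fixed $\Delta$, given a TVG in $\mathcal{B}(\Delta)$ whose underlying graph has maximum degree 3, a start vertex and a deadline $D$, it is NP-hard to distinguish the following cases:
\begin{enumerate}
\item[(i)] some journey covers all $n$ vertices by time $D$;
\item[(ii)] every journey covers only $O(n/\Delta^{\kappa})$ vertices by time $D$.
\end{enumerate}
\end{theorem}
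\begin{proof}
We reduce from Label Cover. Let $H$ be a path with $g$ edges, rooted at one end, and let $\ell=2g=\tsp(H)$. Then $n\geq Ng$, so $D=O(n)$ by \eqref{duration}. If the value is $1$, Lemma~\ref{complete} gives (i).

Suppose the value is at most $\eta^3$. The skeleton has $O(n/h)$ vertices. By Lemma~\ref{sound}, the served depots contain at most $8Ng/h$ further vertices. Any other vertex must be entered by a slow move or during $\mathit{finish}$, and there are at most $D/\Delta+1+18T_h/h=O(n/h)$ such moves by time $D$. As $h=\Theta(\Delta^\kappa)$, this gives (ii).
\end{proof}

For the main theorem, an algorithm must be defeated by the timetable and by the graph $H$ on the same input. We arrange this by letting the timetable encode a question about $H$ itself.

\begin{theorem}
\label{main}
There are absolute constants $\kappa,C>0$ such that, if $\mathrm{P}\neq\mathrm{NP}$, then for all $d\in\{3,4,\dots,\infty\}$ and $\Delta\geq1$,
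\[
\beta_d(\Delta)\geq\alpha_d\Delta-C\Delta^{1-\kappa}.
\]
\end{theorem}
\begin{proof}
The finitely many $\Delta$ with $h<10$ are absorbed by the choice of $C$. Suppose that $\mathcal{A}$ is a polynomial-time $c\Delta$-approximation for DMVP in $\mathcal{B}(\Delta)$ at maximum degree $d$. By Fact~\ref{tspfact} we may assume $c\leq2$.

First, suppose that the construction is applied to $H$, $\ell$ and a Label Cover instance of value at most $\eta^3$. Let $J$ be a covering journey of duration at most $c\Delta D$. By Lemma~\ref{sound} and Observation~\ref{extract}, at least $(1-8/h)N-1\geq(1-9/h)N$ copies of $H$ lie in unserved depots and receive at least $\ell(J)$ moves each. Each of these moves is slow or takes place during $\mathit{finish}$, so
\[
(1-9/h)\,N\,\ell(J)\;\leq\;cD+1+18T_h/h.
\]
By \eqref{duration}, there is an absolute constant $C'$ such that
\begin{equation}
\label{goodtour}
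\ell(J)\leq(c+C'/h)\,\ell.
\end{equation}

Now let $H$ be a rooted graph with maximum degree at most $d$ and at least $2g$ vertices. For each $\ell$ from $|V(H)|$ to $2|V(H)|$, we search for a tour using queries of the form
\begin{center}
``can this walk from the root be extended to a tour of length at most $\ell$?''
\end{center}
Starting with the trivial walk, we repeatedly append an edge for which the answer is yes. We stop when the walk is a tour, when it has $\ell$ edges, or when no edge is accepted. If the walk is a tour, we record it.

The queries belong to a language in NP. To answer one, we map it to a Label Cover instance by Fact~\ref{lcfact}, build the TVG from this instance, $H$ and $\ell$, and run $\mathcal{A}$ to obtain a journey $J$. We record the tour of length $\ell(J)$, and answer yes exactly when $J$ has duration at most $c\Delta D$. At the end we output the shortest tour recorded. The whole procedure takes polynomial time.

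Consider the search with $\ell=\tsp(H)$. If the correct answer to a query is yes, then $\OPT\leq D$ by Lemma~\ref{complete}, and we answer yes. So there are two cases.

Case 1: every query is answered correctly. Then the search ends with an optimal tour.

Case 2: we answer yes to a query whose correct answer is no. Then the Label Cover instance has value at most $\eta^3$, and by \eqref{goodtour} we record a tour of length at most $(c+C'/h)\tsp(H)$.

By Observation~\ref{rooted}, $\alpha_d\leq\max\{1,\,c+C'/h\}$. Fact~\ref{tspfact} gives $\alpha_d>1$, so $c\geq\alpha_d-C'/h$. The theorem follows because $h=\Theta(\Delta^\kappa)$.
\end{proof}

\section{Upper Bounds}
\label{upperSec}

The matching upper bound needs no new ideas. It is the argument of \cite[Theorems 11 and 12]{AKM}, applied to a better static route.

\begin{theorem}
\label{upper}
$\beta_d(\Delta)\leq\alpha_d\Delta$ for all $d\in\{3,4,\dots,\infty\}$ and $\Delta\geq1$.
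\end{theorem}
\begin{proof}
Fix $\varepsilon>0$. The moves of an optimal journey form a walk in $G$ that starts at $s$, covers $V$, and has at most $\OPT$ edges. Subgraphs of $G$ have maximum degree at most $d$. So by applying Fact~\ref{pathfact} to every possible final vertex, we find a covering walk from $s$ with at most $(\alpha_d+\varepsilon)\OPT$ edges. An agent following this walk spends at most $\Delta$ steps on each edge, including waiting.
\end{proof}

Combining Theorems~\ref{small}, \ref{main} and \ref{upper} with Fact~\ref{tspfact} gives the following.

\begin{corollary}
Assume $\mathrm{P}\neq\mathrm{NP}$. For every $d\in\{3,4,\dots,\infty\}$,
\[
\lim_{\Delta\to\infty}\beta_d(\Delta)/\Delta=\alpha_d.
\]
At maximum degree 3, no polynomial-time algorithm for DMVP in $\mathcal{B}(\Delta)$ has ratio less than $\Delta+1/685$ when $\Delta\geq2$, and none has ratio $1.001\Delta$ when $\Delta$ is sufficiently large.
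\end{corollary}

Finally, the fraction in Theorem~\ref{partial} has the right form, up to the value of the exponent.

\begin{theorem}
\label{easy}
In $\mathcal{B}(\Delta)$, a depth-first traversal of any spanning tree covers at least $n/(2\Delta)$ vertices by time $\OPT$.
\end{theorem}
\begin{proof}
Since $\OPT\geq n-1$, by that time the traversal has finished or has made at least $\lfloor(n-1)/\Delta\rfloor\geq n/\Delta-1$ moves. At least half of the moves in any prefix of the traversal reach a new vertex, and $s$ is covered at the start.
\end{proof}

\section{Open Problems and Discussion}
\label{open}

Unless $\mathrm{P}=\mathrm{NP}$, the factor 2 in the $2\Delta$-approximation of \cite{AKM} can be lowered, for large $\Delta$, just as far as the ratio for graph TSP can be. The algorithm of Theorem~\ref{upper} chooses its route without looking at the timetable. So, in the worst case and in polynomial time, complete knowledge of the future improves the ratio only by a lower-order term.

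We do not know whether that term is needed at all, that is, whether $\beta_d(\Delta)=\alpha_d\Delta$ for every $\Delta$. The first open case is $\Delta=2$, where our bounds are $3-1/\alpha_d\leq\beta_d(2)\leq2\alpha_d$. It would also be interesting to find the true exponent for partial coverage, which lies between $\kappa$ and $1$ by Theorems~\ref{partial} and \ref{easy}. Our $\kappa$ is small, and is limited by the parameters of Label Cover.

Lastly, the instances of Theorem~\ref{main} use no more than constant recurrence and bounded degree, but their snapshots are usually disconnected. Does the same threshold hold in $\mathcal{B}(\Delta)$ when every snapshot is required to be connected?

\end{document}
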